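\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Exact Echo Learning in dissipative nonlinear systems\\ \& a classification of the systems that admit it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echo learning lets a physical system measure the gradient of a trajectory cost by retracing its own motion. Dissipation has been its main obstacle. In a damped nonlinear system, known exact methods turn the damping into gain or cancel it with recorded forces.

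We show that a lossy system can instead retrace its motion at an exponentially decaying amplitude. If its nonlinearity is scale-free, as for rectifiers or for units that saturate at a common supply level, this \emph{fading echo} gives the exact gradient from two runs, with no reversal of damping and no stored hidden trajectory. It applies to uniformly damped oscillators, to arbitrarily damped oscillators through a passively coupled twin, and to leaky layered Hopfield networks, where it is a contrastive Hebbian rule. We then prove a converse. Among irreducible nonlinear Lipschitz systems, an exact echo protocol exists if and only if the system is Hamiltonian with a uniform leak. We determine when a lossy device can run such a protocol unmodified: no smooth system can, and in oscillator networks the leaky rectifier is the only nonlinearity that can. If either scale-freeness or uniform loss is dropped, any protocol acting through the ports of one device can need a number of runs linear in the number of parameters. Finally, for systems that forget, the fading echo tolerates a noise level independent of the sequence length.
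\end{abstract}

\section{Introduction}

\paragraph{Learning with the circuit that computes.}
Equilibrium Propagation (EP)~\cite{SB} trains an energy-based network by comparing two of its steady states. For time-varying signals, the corresponding method is an echo: flip the momenta at the end of inference, replay the input backwards, and nudge the outputs. This is Hamiltonian Echo Backpropagation~\cite{LM} and its recurrent version~\cite{PE}. Pourcel, Basu, Ernoult and Gilra~\cite{PBEG} derived the echo from a Lagrangian form of EP. They extended it to uniform damping, on the condition that the hardware can reverse the sign of that damping, and they asked how far beyond time-reversible systems the method can go.

\paragraph{The obstacle of dissipation.}
Real devices lose energy, and useful sequence models forget. Loss is harmless in linear reciprocal systems~\cite{Her,BH}, but Berneman and Hexner describe the damped nonlinear regime as inaccessible~\cite{BH}; see also~\cite{Ken}. The unified theory of B\"osch et al.~\cite{Bos} lists both damped and overdamped nonlinear trajectories as obstructed: retracing the trajectory calls for gain, while propagating the error calls for loss. The remedy they note is to record the velocities and apply a compensating force at each degree of freedom. Stern et al.~\cite{Ste} argue that exact gradient descent cannot scale once time-reversal symmetry is broken. Our first question is therefore:
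\begin{center}
\emph{Can a nonlinear system that keeps dissipating measure its own exact gradient?}
\end{center}

\paragraph{From sufficient to necessary conditions.}
The conditions in~\cite{PBEG,Bos} are sufficient ones. Dauphin and Pourcel~\cite{DP} prove that reversibility and self-adjointness are necessary and sufficient for one particular protocol, which has a smooth vector field, an unscaled replay and a constant reading matrix. Imposed throughout state space, their two conditions force the divergence of the field to vanish. This leaves open what other protocols could achieve:
\begin{center}
\emph{Which dynamical systems admit an exact echo protocol?}
\end{center}

We answer both questions.
\begin{itemize}
\item We construct the fading echo and prove that it is exact for damped oscillators (Theorem~\ref{thm:osc}) and for overdamped layered Hopfield networks (Theorem~\ref{thm:hop}). Each of the two obstructed classes of~\cite{Bos} thus contains nonlinear networks that can be trained by changing only initial conditions and sources.
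\item We classify the systems that admit an exact echo protocol (Theorem~\ref{thm:class}). We assume neither a Hamiltonian structure nor that the echo retraces the trajectory. Both follow from exactness.
\item We prove a lower bound for arbitrary adaptive experiments (Theorem~\ref{thm:lower}). Without our hypotheses, finite differences can be optimal up to a constant factor.
\item We give a streaming version with constant time overhead, whose error per unit time does not grow with the horizon (Theorem~\ref{thm:stream}).
\end{itemize}

\paragraph{Earlier ideas that we use.}
Removing linear damping by an exponential factor is classical~\cite{Bat}. It underlies virtual gain~\cite{KKA} and loss compensation in time-reversal mirrors~\cite{Tad}. Hamiltonian systems with a uniform leak are called conformally Hamiltonian~\cite{MP}, and a dissipative Hamiltonian form of two-population neural networks appears in~\cite{Seu}. Our twin is a passive variant of Bateman's doubling~\cite{Bat}, which has been used for steady-state EP in~\cite{Scu}. The link between Hamiltonian structure and self-adjoint linearizations is known in control theory~\cite{CS} and was used for model-free learning in~\cite{FS}. Our lower bound reduces to learning a matrix without access to its transpose, a problem studied in~\cite{Bou}. The windows of Section~\ref{sec:stream} are those of truncated backpropagation~\cite{WP}.

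\section{Preliminaries and problem formulation}

\subsection{The learning problem}

A device with state $z_t$, input $x_t$ and parameters $\theta$ follows $\dot z=F(z,x_t,\theta)$ on $[0,T]$ from a fixed initial state. We want the gradient of
\[
C(\theta)=\int_0^T c(z_t,y_t)\dt .
\]
Inputs and targets $y_t$ are measurable and take values in compact sets. The gradient $\nabla c$ in the first argument is continuous, and is locally Lipschitz in that argument uniformly in the target.

A bar denotes time reversal, $\bar z_t=z_{T-t}$. The adjoint method gives
\begin{equation}\label{eq:adj}
\nabla_\theta C=\int_0^T(\partial_\theta F)^\top\lambda_t\dt,
\qquad
\dot\lambda=(\partial_zF)^\top\lambda+\nabla c(\bar z_t,\bar y_t),\quad\lambda_0=0,
\end{equation}
where the derivatives of $F$ are evaluated at $(\bar z_t,\bar x_t,\theta)$. For locally Lipschitz $F$, this holds whenever $F$ is differentiable along the trajectory at almost every time (Lemma~\ref{lem:diff}).

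\subsection{Lossy Hamiltonian models}\label{sec:models}

For $z=(s,p)\in\R^{2d}$ put
\[
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad
\Pi=\Sigma J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\]
We consider
\begin{equation}\label{eq:model}
\dot z=J\nabla H(z,x_t,\theta)-\Lambda z,\qquad\Lambda=\diag(K,K).
\end{equation}
The loss matrix $K$ is fixed, symmetric and positive semidefinite, with extreme eigenvalues $\kappa_-\le\kappa_+$. The loss is \emph{uniform} if $K=\kappa I$. In matrix expressions, a scalar stands for that multiple of the identity.

The model covers lossy coupled resonators. It also covers mechanical networks with any symmetric damping matrix $\Gamma\succeq0$, written in coordinates with unit mass:
\begin{equation}\label{eq:mech}
\ddot s+\Gamma\dot s+\nabla U(s,x_t,\theta)=0 .
\end{equation}
Indeed, take $K=\Gamma/2$, $p=\dot s+Ks$ and $H=\frac12|p|^2+U-\frac12|Ks|^2$.

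We assume that $\nabla_{(z,\theta)}H$ is continuous, and locally Lipschitz in $(z,\theta)$ uniformly for $x$ in compact sets. A trajectory is \emph{regular} if this gradient is differentiable in $(z,\theta)$ along it at almost every time. This always holds for $C^2$ Hamiltonians. In general it holds for almost every $(z_0,\theta)$, by Lemma~\ref{lem:diff}.

\subsection{Scale-free Hamiltonians}

We call $H$ \emph{reversible and scale-free} if
\begin{equation}\label{eq:sf}
H(a\Sigma z,ax,\theta)=a^2H(z,x,\theta)\qquad\text{for all }a>0 .
\end{equation}
The case $a=1$ is the usual reversibility. There are two main sources of examples.

\paragraph{Rectifier networks.}
The potential $U=\frac12s^\top Ws-s^\top Bx+\frac12\sum_j\max(0,w_j^\top s+b_j^\top x)^2$ gives a scale-free Hamiltonian. Its nonlinear elements are ReLU units, or one-sided springs. Biases and thresholds come from an input line held at $1$ during inference.

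\paragraph{Nonlinearities tied to a supply.}
For any reversible $H_0$, the function $g^2H_0(z/g,x/g,\theta)$ is scale-free once $g>0$ is counted as an input. Inference uses $g=1$. For instance, a force $\tanh(s)$ becomes $g\tanh(s/g)$, so one broadcast line sets the saturation level of all units. Any reversible model is covered if its hardware has such a line.

\section{The fading echo}

\subsection{Damped oscillators}

Put
\[
a_t=e^{-2\kappa_+t},\qquad b_t=e^{-2(\kappa_+-\kappa_-)t}.
\]
The echo consists of two trajectories $\phi^\pm$. Both start from the flipped final state $\Sigma z_T$, and they are nudged in opposite directions:
\begin{align}
\dot\phi^\pm={}&J\nabla H(\phi^\pm,a_t\bar x_t,\theta)-\Lambda\phi^\pm
\ \pm\ \beta\, b_t\,\Pi\,\nabla c(\Sigma\phi^\pm/a_t,\bar y_t)\notag\\
&-2(\kappa_+-\Lambda)\phi^\pm-(\Lambda-\kappa_-)(\phi^\pm-\phi^\mp).\label{eq:echo}
\end{align}
The first line is the original lossy device, with a faded input and a nudge. The second line only adds loss, and it vanishes when the loss is uniform.

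\begin{theorem}[Fading echo]\label{thm:osc}
Assume~\eqref{eq:sf}. At $\beta=0$ the echo is $\phi^\pm_t=a_t\Sigma\bar z_t$. If the inference trajectory is regular, then
\begin{equation}\label{eq:est}
\nabla_\theta C=-\lim_{\beta\to0}\frac1{2\beta}\int_0^T
\frac{\partial_\theta H(\phi^+_t,a_t\bar x_t,\theta)-\partial_\theta H(\phi^-_t,a_t\bar x_t,\theta)}{a_tb_t}\dt .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:osc}.

\paragraph{Why loss is no obstacle.}
The homogeneous part of the adjoint equation sees the trajectory only through the Hessian of $H$. For scale-free $H$, the Hessian is constant along rays. A shrinking copy of the reversed trajectory therefore carries error signals exactly as a full-size copy would, and a lossy device can produce a shrinking copy.

\paragraph{Uniform loss: one unmodified device.}
Here the two echoes decouple and can be run one after the other, each preceded by inference. For~\eqref{eq:mech} with $\Gamma=\zeta I$ and a cost on positions, they read
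\[
\ddot s^\pm+\zeta\dot s^\pm+\nabla U(s^\pm,e^{-\zeta t}\bar x_t,\theta)=\pm\beta\nabla c(e^{\zeta t}s^\pm,\bar y_t),
\qquad (s^\pm_0,\dot s^\pm_0)=(s_T,-\dot s_T-\zeta s_T).
\]
This is the damping treated in~\cite{PBEG}, but its sign is now left alone. Hidden units are kicked once and are never recorded. Each parameter needs one accumulator, for $\int e^{\zeta t}\partial_\theta U\dt$.

\paragraph{Arbitrary loss: a passive twin.}
For non-uniform loss, \eqref{eq:echo} describes two coupled copies of the device. Building it requires knowing $K$, but not $H$. In the mechanical case, let $\gamma_\pm=2\kappa_\pm$. Eliminating $p$ shows that each copy receives dashpots $2(\gamma_+-\Gamma)$ and springs $\gamma_+(\gamma_+-\Gamma)$ to ground. The copies are joined by dashpots $\Gamma-\gamma_-$ and springs $(\gamma_+-\gamma_-/2)(\Gamma-\gamma_-)$. All four matrices are positive semidefinite, and they are diagonal when $\Gamma$ is.

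\subsection{Leaky Hopfield networks}

Inertia is not needed. Consider the first-order network
\begin{equation}\label{eq:hop}
\dot r=-r+\rho(v),\qquad v=Wr+Bx_t,\qquad r_0=0,\qquad C=\int_0^Tc(v_t,y_t)\dt ,
\end{equation}
with symmetric $W$ and Lipschitz activations $\rho_i$. Networks of this type are standard in EP, where they are trained at equilibrium.

Assume that the network is layered. Give the units signs $\sigma_i=\pm1$ that alternate between layers, and in this subsection let $\Sigma=\diag(\sigma_i)$, so that $\Sigma W=-W\Sigma$. Each input line feeds units of one sign, so $\Sigma B=B\Sigma'$ for a diagonal sign matrix $\Sigma'$. Assume that $\rho_i$ is odd when $\sigma_i=-1$.

The echo flips the state of every second layer, $\phi^\pm_0=-\Sigma r_T$. With $a_t=e^{-2t}$ and replayed input $x^e_t=a_t\Sigma'\bar x_t$, it then follows
\begin{equation}\label{eq:hopecho}
\dot\phi^\pm=-\phi^\pm+o^\pm,\qquad
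o^\pm=a_t\,\rho(v^\pm/a_t)\pm\beta\nabla c(\Sigma v^\pm/a_t,\bar y_t),\qquad
v^\pm=W\phi^\pm+Bx^e_t .
\end{equation}

\begin{theorem}[Contrastive Hebbian learning through time]\label{thm:hop}
Suppose that each $\rho_i$ is differentiable at $v_{i,t}$ for almost every $t$. For every synapse $W_{ij}=W_{ji}$ and every input weight $B_{ik}$ allowed by the layering,
\[
\frac{\partial C}{\partial W_{ij}}=\lim_{\beta\to0}\frac{\sigma_i}{2\beta}\int_0^Te^{2t}\big(o_i^+\phi_j^+-o_i^-\phi_j^-\big)\dt,
\qquad
\frac{\partial C}{\partial B_{ik}}=\lim_{\beta\to0}\frac{\sigma_i}{2\beta}\int_0^Te^{2t}\big(o_i^+-o_i^-\big)x^e_k\dt .
\]
\end{theorem}

The proof is in Appendix~\ref{app:hop}.

\paragraph{Interpretation.}
Each synapse integrates the postsynaptic output times the presynaptic trace. The rule is exact at any depth and for inputs of any speed. The echo uses the same weights and the same leak as inference. For $\tanh$ units, the only change is that the common saturation level follows $a_t$. If ReLU layers alternate with linear layers, nothing changes. A symmetric network with odd activations that is not layered can be run as two copies with weight matrix $\left(\begin{smallmatrix}0&W\\W&0\end{smallmatrix}\right)$ and duplicated inputs. This network is layered, and each copy reproduces the original trajectory.

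\section{Which systems admit an exact echo?}

\subsection{General echo protocols}

Let $F:\R^N\to\R^N$ be globally Lipschitz. We ask for the gradient of a squared error with respect to a constant bias $u\in\R^N$:
\[
\dot z=F(z)+u,\qquad C=\tfrac12\int_0^T|z_t-y_t|^2\dt .
\]
Thus any unit may be trained and any unit may be scored.

\begin{definition}\label{def:prot}
An \emph{echo protocol} consists of a diffeomorphism $R$ of $\R^N$ (the kick), smooth $\R^N$-valued maps $\psi$, $n$, $h$ (the replay, the nudge and the readout), and a continuous echo field $G(t,\phi)$ that is Lipschitz in $\phi$, uniformly on bounded time intervals. The echo is
\[
\dot\phi^\beta=G(t,\phi^\beta)+\psi(t,u)+\beta\, n(t,\phi^\beta,\bar y_t),\qquad\phi_0^\beta=R(z_T).
\]
The protocol is \emph{exact} if, for all $u$ and $T$, for almost every $z_0$, and for all bounded measurable $y$,
\[
\nabla_uC=\partial_\beta\big|_{\beta=0}\int_0^Th(t,\phi_t^\beta)\dt .
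\]
It runs on the \emph{unmodified device} if $G(t,\cdot)=F$. It is \emph{local} if $\psi_i$ depends on $u$ only through $u_i$.
\end{definition}

All five ingredients may be nonlinear and may be designed with full knowledge of $F$. The protocols of~\cite{PE,PBEG,DP} take this form when the bias is replayed like an input.

Let $\cJ$ be the essential range of the Jacobian $DF$, a compact set of matrices. We call $F$ \emph{irreducible} if no subspace of $\C^N$ other than $0$ and $\C^N$ is invariant under all of $\cJ$. This means that no linear change of coordinates splits the system into a feedforward cascade.

\subsection{The classification}

\begin{theorem}[Classification]\label{thm:class}
Let $F$ be globally Lipschitz, irreducible and not affine.
\begin{enumerate}
\item[(i)] An exact echo protocol exists if and only if
\begin{equation}\label{eq:conf}
F(z)=\Omega^{-1}\nabla H(z)-\kappa z
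\end{equation}
for some function $H$, some constant invertible skew-symmetric matrix $\Omega$, and some $\kappa\in\R$.
\end{enumerate}
Now suppose that~\eqref{eq:conf} holds with $\kappa\ne0$.
\begin{enumerate}
\item[(ii)] An exact protocol exists on the unmodified device if and only if, after a translation of the state and the bias, $F(z)=Lz+f(z)$ with
\[
f(E_tz)=-E_tf(z),\qquad E_t=e^{tL}E_0e^{tL}\qquad(t\ge0,\ z\in\R^N),
\]
for some matrix $L$ and some invertible $E_0$. This never happens if $F$ is everywhere differentiable.
\item[(iii)] An exact local protocol exists on the unmodified device if and only if, after such a translation, the Hamiltonian field $g(z)=F(z)+\kappa z$ satisfies
\[
g(a\Sigma z)=-a\Sigma g(z)\qquad(a>0,\ z\in\R^N)
\]
for some diagonal sign matrix $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
Exactness for all targets forces the echo state to determine the reversed trajectory. Exactness for all biases forces this correspondence to be affine. The echo's linearization then carries both tangent vectors and adjoint vectors, which yields a bilinear form that every Jacobian preserves up to scale. Irreducibility and nonlinearity make this form symplectic. On an unmodified device, comparing the correspondence at two times gives a symmetry of $f$ that changes scale. The full proof is in Appendix~\ref{app:class}.
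\end{proof}

\paragraph{Theoretical significance.}
Part (i) shows that the uniform damping of~\cite{PBEG} is the most that an echo on $N$ variables can handle, however the hardware is reconfigured. In particular the divergence of $F$ must be constant. Part (ii) explains why theories of smooth vector fields found no lossy nonlinear example. Part (iii) shows that the symmetry behind the fading echo is necessary. A supply line is consistent with (ii), because in Definition~\ref{def:prot} it counts as a modification. For invertible $W$, the network~\eqref{eq:hop} has the form~\eqref{eq:conf}, with $\Omega=W\Sigma$, $\kappa=1$ and $H=\sum_i\sigma_i\int_0^{v_i}\rho_i$.

\begin{corollary}[Only rectifiers]\label{cor:relu}
Consider, with state $(s,\dot s)$, the network
\[
\ddot s_i+\gamma_i\dot s_i+\sum_jW_{ij}s_j+\rho_i(s_i)=0 .
\]
Let $W$ be symmetric with a connected graph, let each $\rho_i$ be Lipschitz and not affine, and let the $\gamma_i\ge0$ be not all zero. An exact echo protocol exists if and only if all $\gamma_i$ are equal. One exists on the unmodified device if and only if, in addition, every $\rho_i$ is piecewise affine with exactly one kink.
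\end{corollary}

\section{Beyond echoes: a lower bound for arbitrary experiments}

Theorem~\ref{thm:class} concerns one exact echo. One might hope to do better with several runs, repeated flips, or an approximate answer. We now allow all of these.

In a \emph{run}, the device~\eqref{eq:model} starts from its fixed initial state. The experimenter sets $\theta$, plays any input, applies any force to the output oscillator, and flips all momenta at any finite set of times. The whole state is observed without noise. All choices may be random and may depend on everything observed so far. Computation is free.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\kappa>0$. For each $n$ there are reversible Hamiltonians $H_P$, indexed by orthogonal $n\times n$ matrices $P$, with the following properties. They have $n$ parameters, at most $2n+3$ oscillators, and $\frac12\preceq\nabla_z^2H_P\preceq2$ away from $z=0$. For a fixed task, $|\nabla_\theta C(0)|$ is a positive constant independent of $n$ and $P$. If $P$ is unknown and Haar distributed, every unit vector $\hat g$ computed from $k$ runs satisfies
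\[
\mathbb{E}\,\cos^2\!\big(\hat g,\nabla_\theta C(0)\big)\le\frac{k+1}{n}.
\]
Such a family exists in each of two settings:
\begin{enumerate}
\item[(a)] the loss is uniform and equal to $\kappa$, and $H_P$ is smooth;
\item[(b)] $H_P$ is scale-free, and $K$ is diagonal with entries $\kappa$ and $\kappa/2$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the loss to build a clock that no flip can turn back. Finite differences need $n+1$ runs, so the bound has the right order. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Loss & Scale-free reversible $H$ & General reversible $H$\\
\midrule
None & $O(1)$ \cite{LM,PE} & $O(1)$ \cite{LM,PE}\\
Uniform & $O(1)$ (Theorem~\ref{thm:osc}) & $\Theta(n)$ (Theorem~\ref{thm:lower}a)\\
Arbitrary, one device & $\Theta(n)$ (Theorem~\ref{thm:lower}b) & $\Theta(n)$ (Theorem~\ref{thm:lower})\\
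\bottomrule
\end{tabular}
\caption{Worst-case number of runs needed to measure the gradient in $n$ parameters. With a passive twin, the lower left entry becomes $O(1)$ (Theorem~\ref{thm:osc}).}
\label{tab}
\end{table}

\section{Long sequences and noise}\label{sec:stream}

A fading echo eventually sinks below any noise floor. However, a system that forgets needs only a short echo.

Consider Theorem~\ref{thm:osc} with uniform loss $\kappa$, or Theorem~\ref{thm:hop} with $\kappa=1$. Write the inference dynamics as $\dot z=F_\tau(z)$ and the kick as $z\mapsto Sz$, where $S=\Sigma$ or $S=-\Sigma$ respectively. Let $\hat z^\pm=S\phi^\pm/a_t$ and $\tau=T-t$. In both theorems the nudge is $\pm\beta n_\tau(\hat z^\pm)$, and the estimator is the time integral of
\begin{equation}\label{eq:integrand}
a_t\,\frac{h_\tau(\hat z^+)-h_\tau(\hat z^-)}{2\beta}+\frac{k_\tau(\hat z^+)+k_\tau(\hat z^-)}2 .
\end{equation}
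In Theorem~\ref{thm:osc}, $n=\Pi\nabla c$, $h=-\partial_\theta H$ and $k=0$. In Theorem~\ref{thm:hop}, with $v=Wz+Bx_\tau$, we have $n=\nabla c(v,y_\tau)$, $h_{ij}=\sigma_i\rho_i(v_i)z_j$ and $k_{ij}=n_iz_j$; for input weights, the input replaces $z_j$. We make two further assumptions, with constants $\mu>0$ and $M\ge1$.
\begin{itemize}
\item[(A1)] \emph{Forgetting.} There is an inner product, whose norm is within a factor $M$ of the Euclidean norm, such that $\langle F(z)-F(z'),z-z'\rangle\le-\mu\|z-z'\|^2$ for all states, inputs and supply levels.
\item[(A2)] \emph{Regularity.} The trajectory satisfies $|z_\tau|\le M$. The map $n_\tau$ is bounded by $M$ and is $M$-Lipschitz, and $k_\tau$ is $M$-Lipschitz on the unit ball around $z_\tau$. The map $\Psi_\tau=(F_\tau,h_\tau)$ satisfies $\|D\Psi_\tau(z_\tau)\|\le M$ for almost every $\tau$. Let $\omega_\tau(\varrho)$ be the Lipschitz constant of $z\mapsto\Psi_\tau(z)-D\Psi_\tau(z_\tau)z$ on the ball of radius $\varrho\le1$ around $z_\tau$. Its integral over any unit time interval is at most $M\varrho$.
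\end{itemize}
For example, \eqref{eq:hop} satisfies (A1) when $\|W\|\,\mathrm{Lip}(\rho)<1$. The condition on $\omega$ holds when $D\Psi_\tau$ is uniformly Lipschitz near the trajectory. It also holds for rectifiers whose arguments spend time $O(\varrho)$ per unit time within $\varrho$ of the kink.

\paragraph{Streaming protocol.}
Cut $[0,T]$ into blocks of length $\ell$. For the block ending at $T'$, and for each sign of the nudge:
\begin{enumerate}
\item Start the device from $z_0$ at time $\max(0,T'-3\ell)$ and run it until $T'$.
\item Kick it, and run the fading echo for time $\min(2\ell,T')$, nudging only during the first $\ell$ units of time.
\end{enumerate}
Let $\hat g$ be the sum of the resulting estimators over all blocks. The total running time is at most $10T$. Each block uses only the last $3\ell$ time units of inputs and targets.

We allow arbitrary errors of norm at most $\nu$ in the equations of motion, in the kick, and in the state seen by the readout.

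\begin{theorem}[Horizon-independent accuracy]\label{thm:stream}
Assume (A1) and (A2). There are $\varepsilon_0,M'>0$, depending only on $\mu$ and $M$, such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, and take
\[
\ell=\mu^{-1}\log(1/\varepsilon),\qquad\beta=\varepsilon^{1+4\kappa/\mu},\qquad\nu\le\varepsilon^{2+4\kappa/\mu}.
\]
Then $|\hat g-\nabla_\theta C|\le M'\varepsilon\,T$ for every $T$ that is a multiple of $\ell$.
\end{theorem}

The proof is in Appendix~\ref{app:stream}.

\section{Discussion and future work}

\paragraph{Summary.}
A nonlinear device can measure its exact gradient while it keeps dissipating, because scale symmetry lets it retrace its motion at a decaying amplitude. This extends contrastive learning to time-varying signals in damped oscillators and in leaky layered Hopfield networks. Within Definition~\ref{def:prot}, and for irreducible nonlinear systems, it is the only mechanism available to a local protocol on an unmodified lossy device.

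\paragraph{Limitations and future directions.}
The method still needs a kick and a reversed replay, so Theorem~\ref{thm:stream} gives gradients after a bounded delay and not instantly. Its noise requirement is severe when $\kappa/\mu$ is large, and we do not know the best exponent. Theorem~\ref{thm:class} assumes a globally Lipschitz field and a protocol that works for biases and costs on every coordinate. A classification for fixed input and output ports remains open. Theorem~\ref{thm:lower} is a worst-case bound, and it does not allow arbitrary forces on hidden units. Our results are mathematical, and we report no experiments.

\appendix

\section{Preparatory results}

\begin{lemma}\label{lem:diff}
Let $f(t,z,\alpha)$ be measurable in $t$. Let it be locally bounded and locally Lipschitz in $(z,\alpha)$, uniformly in $t\in[0,T]$. Let $z^\alpha$ solve $\dot z=f(t,z,\alpha)$ from a fixed initial state, and suppose that $z^0$ exists on $[0,T]$.
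\begin{enumerate}
\item[(a)] If $f(t,\cdot,\cdot)$ is differentiable at $(z^0_t,0)$ for almost every $t$, then $z^\alpha=z^0+\xi\alpha+o(|\alpha|)$ uniformly in $t$, where $\dot\xi=\partial_zf\,\xi+\partial_\alpha f$ and $\xi_0=0$.
\item[(b)] For fixed $\alpha$, the map $(t,z_0)\mapsto(t,z_t)$ and its inverse send null sets to null sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives $z^\alpha-z^0=O(|\alpha|)$. The remainder in the linearization of $f$ is therefore $O(|\alpha|)$ uniformly in $t$, and $o(|\alpha|)$ for almost every $t$. By dominated convergence its $L^1$ norm is $o(|\alpha|)$. A second use of Gr\"onwall's inequality proves (a). Both maps in (b) are locally Lipschitz, which proves (b).
\end{proof}

Part (a) also covers integrals along trajectories, which can be appended as coordinates. For~\eqref{eq:adj}, let $\xi=\partial_\theta z$ and integrate $\frac{d}{dt}(\bar\xi^\top\lambda)=\bar\xi^\top\nabla c-(\partial_\theta F)^\top\lambda$. By part (b) and the theorems of Rademacher and Fubini, a locally Lipschitz map is differentiable at almost every time along almost every trajectory. Parameters can be included as constant coordinates.

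\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

Differentiating~\eqref{eq:sf} gives
\begin{equation}\label{eq:scal}
\nabla H(a\Sigma z,ax,\theta)=a\Sigma\nabla H(z,x,\theta),\qquad
\partial_\theta H(a\Sigma z,ax,\theta)=a^2\partial_\theta H(z,x,\theta).
\end{equation}

\paragraph{Step 1: retracing.}
Let $\phi_t=a_t\Sigma\bar z_t$. Since $\Sigma J=-J\Sigma$ and $\Sigma\Lambda=\Lambda\Sigma$,
\[
\dot\phi=-2\kappa_+\phi-a_t\Sigma J\nabla H(\bar z,\bar x,\theta)+\Lambda\phi
=J\nabla H(\phi,a_t\bar x,\theta)-(2\kappa_+-\Lambda)\phi .
\]
This is~\eqref{eq:echo} with $\beta=0$ and $\phi^+=\phi^-=\phi$.

\paragraph{Step 2: the response is the adjoint.}
Let $\cH_t=\nabla^2H$ and $\mathcal M_t=\partial_\theta\nabla H$, evaluated at $(\bar z_t,\bar x_t,\theta)$. By regularity these exist for almost every $t$, and mixed second derivatives agree at such times. By~\eqref{eq:scal}, the Hessian at $\phi_t$ is $\Sigma\cH_t\Sigma$, and the state derivative of $\partial_\theta H$ at $\phi_t$ is $a_t\mathcal M_t^\top\Sigma$. Lemma~\ref{lem:diff} gives $\phi^\pm=\phi\pm\beta\delta+o(\beta)$, where $\delta_0=0$ and
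\[
\dot\delta=(J\Sigma\cH\Sigma-\Lambda)\delta-2(\kappa_+-\kappa_-)\delta+b_t\Pi\nabla c(\bar z,\bar y).
\]
From $J\Sigma J=\Sigma$, $\Pi^2=I$ and $\Pi\Lambda=\Lambda\Pi$ we obtain
\[
\Pi(J\cH-\Lambda)^\top\Pi=-\Sigma J\cH J\Sigma J-\Lambda=J\Sigma\cH\Sigma-\Lambda .
\]
Comparison with~\eqref{eq:adj} now shows that $\delta_t=b_t\Pi\lambda_t$.

\paragraph{Step 3: the readout.}
Since $\Sigma\Pi=J$, the right side of~\eqref{eq:est} equals
\[
-\int_0^T\frac{a_t\mathcal M_t^\top\Sigma\delta_t}{a_tb_t}\dt
=\int_0^T(J\mathcal M_t)^\top\lambda_t\dt=\nabla_\theta C .
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:hop}}\label{app:hop}

\paragraph{Step 1: retracing.}
Let $\phi=-a_t\Sigma\bar r$. Then $W\phi+Bx^e=a_t\Sigma\bar v$. The oddness assumption gives $\rho(\Sigma v)=\Sigma\rho(v)$, so the unnudged output is $o=a_t\Sigma\rho(\bar v)$. From $\dot{\bar r}=\bar r-\rho(\bar v)$ we get $\dot\phi=-2\phi+\phi+o$. Hence $\phi$ solves~\eqref{eq:hopecho} at $\beta=0$.

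\paragraph{Step 2: the response gives the gradient.}
Let $D_t=\diag\rho'(\bar v_t)$, which also equals $\diag\rho'(\Sigma\bar v_t)$. By Lemma~\ref{lem:diff}, the $\beta$-derivatives of $\phi^\pm$ and $o^\pm$ at zero are $\pm\delta$ and $\pm\epsilon$, where
\[
\dot\delta=-\delta+\epsilon,\qquad\epsilon=DW\delta+\nabla c(\bar v,\bar y),\qquad\delta_0=0 .
\]
Vary the weights in a direction $(W',B')$, and put $\xi=W'\bar r+B'\bar x$. Let $\eta$ be the resulting derivative of $\bar r$, and let $\chi=W\eta+\xi$ be that of $\bar v$. Then $\dot\eta=\eta-D\chi$ and $\eta_T=0$. Since $W$ is symmetric,
\[
\frac{d}{dt}(\delta^\top W\eta)=\epsilon^\top W\eta-(DW\delta)^\top\chi=\nabla c^\top\chi-\epsilon^\top\xi .
\]
The left side integrates to zero, so the derivative of $C$ is $\int\epsilon^\top\xi\dt$. Thus
\[
\frac{\partial C}{\partial W_{ij}}=\int_0^T(\epsilon_i\bar r_j+\epsilon_j\bar r_i)\dt,\qquad
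\frac{\partial C}{\partial B_{ik}}=\int_0^T\epsilon_i\bar x_k\dt .
\]

\paragraph{Step 3: the readout.}
The formula for $B_{ik}$ follows from $\sigma_ix^e_k=a_t\bar x_k$. For $W_{ij}$ we have $\sigma_j=-\sigma_i$, so the limit in the theorem is
\[
\sigma_i\int_0^Ta_t^{-1}(\epsilon_i\phi_j+o_i\delta_j)\dt
=\int_0^T\big(\epsilon_i\bar r_j+\rho_i(\bar v_i)\delta_j\big)\dt .
\]
Finally, $\frac{d}{dt}(\delta_j\bar r_i)=\epsilon_j\bar r_i-\rho_i(\bar v_i)\delta_j$. This integrates to zero because $\delta_0=0$ and $\bar r_T=r_0=0$.\qed

\section{Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:relu}}\label{app:class}

We use three standard facts. A matrix that commutes with an irreducible set of complex matrices is scalar (Schur). An irreducible unital algebra of complex matrices is the full matrix algebra (Burnside). Every derivation of a finite-dimensional semisimple complex algebra is inner.

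\subsection{Part (i)}

Suppose that an exact protocol exists. Label trajectories by the bias $u$ and the state $w$ just before the kick. Then $\dot{\bar z}=-F(\bar z)-u$ with $\bar z_0=w$, and the unnudged echo starts from $\phi_0=R(w)$. Both are defined for all $t\ge0$ and do not depend on $T$.

Fix $u$. The flows are bi-Lipschitz. So for almost every $w$, exactness holds for all rational $T$, and $F$ and $G$ are differentiable along $\bar z$ and $\phi$ at almost every time. Call such a pair $(u,w)$ \emph{good}. For a good pair and any locally bounded measurable $\bar y$, let
\[
\dot\lambda=DF^\top\lambda+\bar z-\bar y,\qquad
\dot\delta=DG\,\delta+n(t,\phi_t,\bar y_t),\qquad\lambda_0=\delta_0=0 .
\]
Put $\Theta_t=Dh(t,\phi_t)$, where $D$ denotes the state derivative. Exactness says that $\int_0^T\lambda=\int_0^T\Theta\delta$ for rational $T$. By continuity,
\begin{equation}\label{eq:match}
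\lambda_t=\Theta_t\delta_t\qquad\text{for all }t .
\end{equation}

\paragraph{Step 1: the echo determines the reversed state.}
Take two targets that agree up to time $t$, and that then equal constants $y$ and $y'$. Subtract the two instances of~\eqref{eq:match} and take the right derivative at $t$. This gives
\[
\Theta_t\big(n(t,\phi_t,y)-n(t,\phi_t,y')\big)=y'-y .
\]
So $\Theta_t$ is onto, hence invertible. For the target $\bar y=\bar z$ we have $\lambda=0$. Then $\delta=0$, and so $n(t,\phi_t,\bar z_t)=0$. Therefore
\begin{equation}\label{eq:nudge}
\Theta_t\,n(t,\phi_t,y)=\bar z_t-y .
\end{equation}
In particular $\bar z_t=\pi(t,\phi_t)$ for the smooth map $\pi(t,\phi)=Dh(t,\phi)\,n(t,\phi,0)$. By continuity in $w$, this holds for all $(u,w)$.

\paragraph{Step 2: the correspondence is affine.}
For fixed $t$ and $u$, the map $w\mapsto\phi_t$ is onto $\R^N$. Differentiating $\bar z_t=\pi(t,\phi_t)$ in time therefore gives, for all $t$, $\phi$ and $u$,
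\[
-F(\pi)-u=\partial_t\pi+D\pi\,\big(G(t,\phi)+\psi(t,u)\big).
\]
Subtracting the case $u=0$ yields $D\pi\,(\psi(t,0)-\psi(t,u))=u$. So $D\pi$ is invertible, and its inverse $E_t$ does not depend on $\phi$. Hence $\phi_t=E_t\bar z_t+m_t$ and $\psi(t,u)=\psi(t,0)-E_tu$, with $E_t$ and $m_t$ smooth in $t$. With $j_t=\dot m_t-\psi(t,0)$, the last display becomes
\begin{equation}\label{eq:star}
G(t,E_tz+m_t)=\dot E_tz-E_tF(z)+j_t .
\end{equation}

\paragraph{Step 3: an invariant bilinear form.}
For a good pair, differentiate~\eqref{eq:match} and use~\eqref{eq:nudge}. This gives $(\dot\Theta+\Theta\,DG-DF^\top\Theta)\delta=0$ almost everywhere. For any vector $\xi$, the target $\bar y=\bar z+t\,DF^\top\xi-\xi$ produces $\lambda_t=t\xi$, and so $\delta_t=t\Theta_t^{-1}\xi$. Letting $\xi$ run through a basis, we find
\begin{equation}\label{eq:theta}
\dot\Theta+\Theta\,DG=DF^\top\Theta\qquad\text{for almost every }t .
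\end{equation}
Define the smooth, matrix-valued function $Y(t,z)=Dh(t,E_tz+m_t)E_t$. By~\eqref{eq:star}, $DG\,E=\dot E-E\,DF$. Combining this with~\eqref{eq:theta} gives $\frac{d}{dt}Y(t,\bar z_t)=DF^\top Y+Y\,DF$. By Lemma~\ref{lem:diff}(b), for each $u$ and almost every $(t,z)$,
\[
\partial_tY-DY[F(z)+u]=DF(z)^\top Y+Y\,DF(z).
\]
Compare $u=0$ with $u$ equal to each basis vector. This shows that $DY=0$. So $Y=Y_t$ depends only on time, is invertible, and satisfies
\begin{equation}\label{eq:Y}
\dot Y_t=A^\top Y_t+Y_tA\qquad\text{for all }t\ge0\text{ and }A\in\cJ .
\end{equation}

\paragraph{Step 4: the form is symplectic.}
Let $\mathcal Y$ be the complex span of the matrices $Y_t$. By~\eqref{eq:Y}, the map $X\mapsto A^\top X+XA$ preserves $\mathcal Y$, and its restriction to $\mathcal Y$ is the same for all $A\in\cJ$. Take an eigenvector $\Omega\ne0$ of this restriction:
\begin{equation}\label{eq:Omega}
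A^\top\Omega+\Omega A=-2\kappa\Omega\qquad\text{for all }A\in\cJ .
\end{equation}
The kernel of $\Omega$ is invariant under $\cJ$, so $\Omega$ is invertible. Multiplying by $\Omega^{-1}$ and taking traces gives $\tr A=-N\kappa$. In particular $\kappa$ is real.

If $\Omega'$ also solves~\eqref{eq:Omega}, then $\Omega^{-1}\Omega'$ commutes with $\cJ$ and is scalar. The real and imaginary parts of $\Omega$ solve~\eqref{eq:Omega}, so we may take $\Omega$ real. Its transpose also solves~\eqref{eq:Omega}, so $\Omega^\top=\pm\Omega$.

Let $V(z)=\Omega(F(z)+\kappa z)$. If $\Omega$ is symmetric, \eqref{eq:Omega} says that $DV$ is skew almost everywhere. The distributions $\partial_i\partial_jV_k$ are then symmetric in $(i,j)$ and skew in $(j,k)$, so they vanish. This would make $F$ affine. Hence $\Omega$ is skew, $DV$ is symmetric almost everywhere, and $V=\nabla H$ for some $H$. This proves~\eqref{eq:conf}.

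\paragraph{Step 5: the converse.}
Suppose that~\eqref{eq:conf} holds, so that~\eqref{eq:Omega} holds. Suppose also that~\eqref{eq:star} holds for some smooth $E_t,m_t,j_t$ with $E_t$ invertible. Put $\Theta_t=e^{-2\kappa t}\Omega E_t^{-1}$ and
\[
R(z)=E_0z+m_0,\quad\psi=\dot m_t-j_t-E_tu,\quad h=\Theta_t\phi,\quad
n=\Theta_t^{-1}\big(E_t^{-1}(\phi-m_t)-y\big).
\]
By~\eqref{eq:star}, the unnudged echo is $E_t\bar z_t+m_t$, so~\eqref{eq:nudge} holds. Equations~\eqref{eq:star} and~\eqref{eq:Omega} give~\eqref{eq:theta} for almost every initial state. Thus $\Theta\delta$ solves the adjoint equation, and the protocol is exact. When $G$ is free to choose, take $G=-F$, $E_t=I$ and $m_t=j_t=0$. This proves (i).

\subsection{Part (ii)}

Translations of the state and the bias affect neither the existence nor the locality of an exact protocol. The condition in (ii) gives~\eqref{eq:star} with $G=F$ and $m_t=j_t=0$, so it is sufficient by Step~5. Conversely, suppose that~\eqref{eq:star} holds with $G=F$.

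\paragraph{Step 6: separating the linear part.}
Differentiating~\eqref{eq:star} shows that the affine bijection
\begin{equation}\label{eq:aff}
X\mapsto\dot E_tE_t^{-1}-E_tXE_t^{-1}
\end{equation}
maps $\cJ$ onto itself. It therefore fixes the centroid $L$ of the convex hull of $\cJ$, taken within its affine hull. This means that $\dot E=LE+EL$, so $E_t=e^{tL}E_0e^{tL}$. Also $\tr L=-N\kappa$. With $f(z)=F(z)-Lz$ and $\cD=\cJ-L$, we obtain
\begin{equation}\label{eq:f}
f(E_tz+m_t)=-E_tf(z)+j_t-Lm_t,\qquad E_t\cD E_t^{-1}=-\cD .
\end{equation}
Let $\cD_s=e^{sL}\cD e^{-sL}$. Since $E_te^{sL}=e^{-sL}E_{t+s}$, we have $E_t\cD_sE_t^{-1}=-\cD_{-s}$ for all $s,t\ge0$. Hence conjugation by $Q_t=E_0^{-1}E_t$ maps each compact set $\cD_s$, $s\ge0$, onto itself.

\paragraph{Step 7: the sets $\cD_s$ generate all matrices.}
Let $\cA$ be the unital complex algebra generated by the sets $\cD_s$, $s\ge0$. For $s\ge0$, conjugation by $e^{sL}$ maps $\cA$ injectively into itself. It is thus an automorphism of $\cA$, and it preserves the radical $\mathcal R$ of $\cA$. So the subspace $\mathcal R\C^N$ is invariant under $\cA$ and $L$, and hence under $\cJ$. It is proper because $\mathcal R$ is nilpotent. Therefore $\mathcal R=0$ and $\cA$ is semisimple.

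The derivation $[L,\cdot]$ of $\cA$ is then inner: there is $L_1\in\cA$ such that $L-L_1$ commutes with $\cA$. The matrix $L-L_1$ commutes with $L_1$, hence with $L$, hence with $\cJ$. So it is scalar. It follows that $\cJ\subset\cA$, and $\cA$ is the full matrix algebra by Burnside's theorem.

\paragraph{Step 8: a symmetry that changes scale.}
Write $Q_1=qZ$ with $q=e^{-2\kappa}\ne1$, so that $\det Z=1$. Every matrix $X$ is a linear combination of products of elements of the sets $\cD_s$. By Step~6, $Z^kXZ^{-k}$ is therefore bounded over $k\in\mathbb Z$. Thus $\|Z^k\|\,\|Z^{-k}\|$ is bounded. Both factors are at least $1$, so the powers of $Z$ have compact closure in the group of invertible matrices. Consequently the eigenvalues of $Z$ have modulus $1$, and $Z^{\pm k_i}\to I$ along some sequence $k_i\to\infty$.

By~\eqref{eq:f} at $t=0$ and $t=1$, the affine map $\Phi(z)=E_0^{-1}(E_1z+m_1-m_0)$ satisfies $f\circ\Phi=Q_1f+\text{const}$. Its linear part $Q_1$ does not have $1$ as an eigenvalue, so it has a fixed point. Translate the state so that this point is $0$, and translate the bias so that $f(0)=0$. Then $f(Q_1z)=Q_1f(z)$, which gives
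\[
q^{-k}f(q^kz)=Z^kf(Z^{-k}z)\qquad(k\in\mathbb Z).
\]
Hence there are $\alpha_i\to\infty$ such that, for every $z$,
\[
f(\alpha_iz)/\alpha_i\to f(z)\qquad\text{and}\qquad\alpha_if(z/\alpha_i)\to f(z).
\]
The first identity of~\eqref{eq:f} keeps its form under the translations. Replace $z$ by $\alpha_iz$ in it and divide by $\alpha_i$. Since $f$ is Lipschitz, the first limit gives $f(E_tz)=-E_tf(z)$. If $f$ were differentiable at $0$, the second limit would give $f(z)=Df(0)z$, and $F$ would be affine. This proves (ii).

\subsection{Part (iii)}

The stated condition gives~\eqref{eq:star} with $G=F$, $E_t=e^{-2\kappa t}\Sigma$ and $m_t=j_t=0$. The protocol of Step~5 is then local.

Conversely, locality makes $E_t$ diagonal, by Step~2. For $i\ne j$, the bijection~\eqref{eq:aff} of $\cJ$ multiplies the entry $X_{ij}$ by $-E_{t,ii}/E_{t,jj}$. Compare the maxima of $|X_{ij}|$ over $\cJ$ and over its image. We get $|E_{t,ii}|=|E_{t,jj}|$ unless this entry vanishes on $\cJ$. By irreducibility, the non-vanishing entries form a connected graph. Continuity in $t$ and $\det E_t=e^{-2N\kappa t}\det E_0$ now give $E_t=a_0e^{-2\kappa t}\Sigma$, with $a_0>0$ and a fixed sign matrix $\Sigma$.

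The equation $\dot E=LE+EL$ says that $L+\kappa$ anticommutes with $\Sigma$. So, after the translations of Step~8, $g(z)=(L+\kappa)z+f(z)$ satisfies $g(E_tz)=-E_tg(z)$. Comparing times $t$ and $0$ shows that $g$ commutes with multiplication by $e^{-2\kappa t}$, and hence with multiplication by every $a>0$. The case $t=0$ then gives $g(\Sigma z)=-\Sigma g(z)$.\qed

\subsection{Proof of Corollary~\ref{cor:relu}}

Let $\Gamma=\diag(\gamma_i)$. The set $\cJ$ consists of the matrices
\[
A=\begin{pmatrix}0&I\\-W-D&-\Gamma\end{pmatrix},
\]
where $D$ is diagonal and each $D_{ii}$ ranges independently over the essential range of $\rho_i'$. Each of these ranges has at least two points.

\emph{Irreducibility.} A nonzero invariant subspace contains a vector $(s,v)$ with some $s_i\ne0$, since $A(0,v)=(v,-\Gamma v)$. Applying a difference of Jacobians shows that it contains $(0,e_i)$, where $e_i$ is the $i$th basis vector. Applying $A$ repeatedly shows that it contains $(e_i,0)$, and then a vector with position part $-(W+D)e_i$. This position part is nonzero at each neighbour of $i$. By connectedness, the subspace is the whole space.

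\emph{Damping.} Equal $\gamma_i$ give~\eqref{eq:conf}, by the linear change of variables in Section~\ref{sec:models}. Conversely, let $\Omega=\left(\begin{smallmatrix}X&P\\-P^\top&Y\end{smallmatrix}\right)$ be skew and invertible, with $\Omega(A+\kappa)$ symmetric for all $A\in\cJ$. Taking differences, $YD=0$ and $PD$ is symmetric for every diagonal $D$. So $Y=0$, and $P$ is diagonal and invertible. Comparing the off-diagonal blocks of $\Omega(A+\kappa)$ gives $X=P(\Gamma-2\kappa)$. Since $X$ is skew, $\Gamma=2\kappa I$. In particular $\kappa>0$.

\emph{Activation.} Suppose that the device is unmodified. The convex hull of each $\cD_s$ is a polytope. Conjugation by $Q_t$ permutes its vertices, depends continuously on $t$, and is the identity at $t=0$. So $Q_t$ commutes with every $\cD_s$, $s\ge0$. By Step~7 it is scalar, and its determinant gives $Q_t=e^{-2\kappa t}I$. By Step~8, $F$ is then positively homogeneous after translation. Hence each $\rho_i$ is affine on both sides of one point.

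Conversely, if each $\rho_i$ has one kink, centre the state at the kinks and absorb the constant forces into the bias. Then~\eqref{eq:star} holds with $G=F$, $m_t=j_t=0$ and $E_t(s,v)=e^{-2\kappa t}(s,-v-2\kappa s)$. Step~5 gives an exact protocol.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Describe each oscillator by the complex number $s+ip$, and let $\nabla=\partial_s+i\partial_p$. With uniform loss, \eqref{eq:model} reads $\dot z=-i\nabla H-\kappa z$. A momentum flip is complex conjugation.

\paragraph{Step 1: the device for (a).}
Let $z=(q,v,w,o)\in\C\times\C^n\times\C^n\times\C$, with initial state $(1,0,0,0)$. The oscillator $o$ is the output. Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\alpha_1,\alpha_2\ge0$ be smooth nonzero bumps with compact supports in $(\frac12,1)$ and $(\frac14,\frac12)$ respectively. For a scalar input $x$ and $\theta\in\R^n$, define
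\begin{align*}
V_P(z)&=\chi(|z|^2)\big[\alpha_1(|q|^2)\re(w^*Pv)+\alpha_2(|q|^2)\re(o^*w_1)\big],\\
H_P&=\tfrac12|z|^2+\eta V_P(z)-x\,\theta^\top\re v ,
\end{align*}
where $^*$ denotes the conjugate transpose. This Hamiltonian is smooth and reversible. The function $V_P$ is supported in $|z|^2\le3$, and it is a fixed smooth function of four quadratic forms of norm at most $1$. Its derivatives up to order two are thus bounded independently of $n$ and $P$. The Hessian bounds follow for a small constant $\eta>0$.

\paragraph{Step 2: a run reveals only $P\theta$.}
The Hamiltonian depends on $q$ only through $|q|^2$, and flips preserve $|q|$. So $|q_t|^2=e^{-2\kappa t}$, whatever the experimenter does.

While $|q|^2\ge\frac12$, the $\alpha_2$ term is absent. The substitution $w=P\tilde w$ then turns the device into the one with $P=I$, and it commutes with all allowed operations. For $P=I$, these operations preserve the set where $v,\tilde w\in\C\theta$. Hence $w_t=\varphi_tP\theta$, where the scalar $\varphi_t$ and the other coordinates are determined by $\theta$ and the controls alone. Once $|q|^2\le\frac12$, the equations no longer contain $P$.

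The whole run, including any feedback, can therefore be simulated from the single vector $P\theta$.

\paragraph{Step 3: the gradient is a multiple of $P^\top e_1$.}
Take $x\equiv1$, and choose $T$ with $e^{-2\kappa T}=\frac14$. At $\theta=0$ we have $v=w=0$ and $o=0$. To first order in $\theta$, with $v'=(Pv)_1$ and $\omega=i+\kappa$,
\[
\dot v'=-\omega v'-i\eta\alpha_1w_1+i(P\theta)_1,\qquad
\dot w_1=-\omega w_1-i\eta(\alpha_1v'+\alpha_2o),\qquad
\dot o=-\omega o-i\eta\alpha_2w_1 ,
\]
where the bumps are evaluated at $e^{-2\kappa t}$. So $o_t=m_t(P\theta)_1$ to first order, for a function $m$ independent of $n$ and $P$. Expanding in $\eta$,
\[
m_T=-\frac{i\eta^2e^{-\omega T}}{\omega}\Big(\int_0^T\alpha_2\dt\Big)\int_0^T\alpha_1\,(e^{\omega t}-1)\dt+O(\eta^3).
\]
Since $e^{\omega t}\ne1$ for $t>0$, this is nonzero if $\alpha_1$ has narrow support and $\eta$ is then chosen small. For the cost $C=\frac12\int_0^T|o_t-m_t|^2\dt$ we obtain
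\[
\nabla_\theta C(0)=-\Big(\int_0^T|m_t|^2\dt\Big)P^\top e_1 .
\]

\paragraph{Step 4: counting queries.}
We may assume $k<n$, and we condition on the experimenter's randomness. By Step~2, $\hat g$ is a function of $k$ adaptive queries $\theta\mapsto P\theta$. By linearity, we may take the queries to be orthonormal.

Haar invariance gives the following by induction. Conditionally on the answers so far, $P$ acts as a uniformly random isometry from the orthogonal complement of the queries to that of the answers. In particular, the $k$ answers form a uniformly random orthonormal frame.

The projection of $P^\top e_1$ on the span of the queries has squared norm $\varrho=\sum_j(P\theta_j)_1^2$, whose mean is $k/n$. Given the answers, the remaining component is uniform on a sphere of radius $\sqrt{1-\varrho}$ in dimension $n-k$. Hence
\[
\mathbb E\,\langle\hat g,P^\top e_1\rangle^2\le\mathbb E\Big[\varrho+\frac{1-\varrho}{n-k}\Big]=\frac{k+1}n .
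\]

\paragraph{Step 5: the device for (b).}
Take $V_P$, $\eta$, $T$ and $m$ from the construction above for loss $\kappa/2$. Give $z$ the loss $\kappa$, and add an oscillator $r$ with loss $\kappa/2$ and $r_0=1$. Put
\[
H_P=\tfrac12|z|^2+\tfrac12|r|^2+\eta|r|^2V_P(z/|r|)-x\,\theta^\top\re v ,
\]
with the third term set to zero at $r=0$. This Hamiltonian is reversible and scale-free. The third term is supported in $|z|^2\le3|r|^2$. It is therefore smooth away from the origin, with a Hessian bounded independently of $n$ and $P$. The Hessian bounds hold if $\eta$ was chosen small enough.

As in Step~2, $|r_t|=e^{-\kappa t/2}$ in every run. Then $\hat z=z/|r|$ obeys the equations of (a) with loss $\kappa/2$, and with the input and force divided by $|r_t|$. The phase of $r$ evolves through $V_P(\hat z)$ and its radial derivative. These are unchanged by the substitution of Step~2 in the first stage, and they do not involve $P$ in the second. So a run again reveals only $P\theta$. Take the input $x_t=e^{-\kappa t/2}$ and the target $e^{-\kappa t/2}m_t$. Then Steps~3 and~4 apply.\qed

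\section{Proof of Theorem~\ref{thm:stream}}\label{app:stream}

All implied constants depend only on $\mu$ and $M$. Take $\varepsilon_0$ small enough that $\ell\ge1$. The parameter choices give
\[
e^{-\mu\ell}=\beta e^{4\kappa\ell}=\varepsilon,\qquad\nu/\beta\le\varepsilon .
\]
Fix the block ending at $T'$, and write $\tau=T'-t$. By the retracing computations of Appendices~\ref{app:osc} and~\ref{app:hop}, the unnudged echo field $G_t$ satisfies
\begin{equation}\label{eq:G}
G_t(a_tSz)=-a_tS\big(F_\tau(z)+2\kappa z\big).
\end{equation}
It is the field of the same device with a different input and supply level, so (A1) applies to it. Its Jacobian $A_t$ at $a_tSz_\tau$ therefore has a propagator of norm $O(e^{-\mu(t-t')})$.

\paragraph{Step 1: the exact block gradient.}
Apply Theorem~\ref{thm:osc} or~\ref{thm:hop} with horizon $T'$, and with the cost switched off before $T'-\ell$. The gradient of the block's cost is
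\[
\int_0^{T'}\big[Dh_\tau(z_\tau)S\delta_t+\mathbf 1_{t\le\ell}\,k_\tau(z_\tau)\big]\dt,
\qquad\dot\delta=A_t\delta+\mathbf 1_{t\le\ell}\,n_\tau(z_\tau),\quad\delta_0=0 .
\]
For $t\ge\ell$ we have $\delta_t=O(e^{-\mu(t-\ell)})$. So the times $t>2\ell$ contribute $O(\varepsilon)$. From now on let $t\le\min(2\ell,T')$.

\paragraph{Step 2: the noisy echoes stay close.}
Let $\tilde z$ be the restarted trajectory without noise. It either equals $z$, or has run for at least time $\ell$ before the times $\tau$ under consideration. By (A1), $\tilde z_\tau-z_\tau=O(\varepsilon)$.

By~\eqref{eq:G}, $a_tS\tilde z_\tau$ solves the unnudged echo equation exactly. By (A1), the actual echoes start within $O(\nu)$ of it. They are then forced by terms of size $O(\beta)$. Using (A1) again, $\phi_t^\pm-a_tS\tilde z_\tau=O(\beta)$.

Since $a_t\ge e^{-4\kappa\ell}$, the states $\hat z^\pm$ lie within some $\varrho=O(\varepsilon)$ of $z_\tau$. The same holds for their noisy readings. Decrease $\varepsilon_0$ so that $\varrho\le1$. We also have $d:=(\phi^+-\phi^-)/(2\beta)=O(1)$.

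\paragraph{Step 3: the contrast tracks the adjoint.}
Subtract the two echo equations. By~\eqref{eq:G} and (A2),
\[
\dot d=A_td+\mathbf 1_{t\le\ell}\,n_\tau(z_\tau)+O\big(\omega_\tau(\varrho)+\varepsilon\big),\qquad d_0=O(\varepsilon).
\]
The error term has integral $O(\varepsilon)$ over each unit interval. The propagator bound then gives $d_t-\delta_t=O(\varepsilon)$. Readout noise changes $d$ by $O(\nu/\beta)=O(\varepsilon)$.

Since $\hat z^+-\hat z^-=2\beta Sd/a_t$, the measured integrand~\eqref{eq:integrand} is
\[
Dh_\tau(z_\tau)S\delta_t+\mathbf 1_{t\le\ell}\,k_\tau(z_\tau)+O\big(\omega_\tau(\varrho)+\varepsilon\big).
\]
Each block thus contributes an error $O(\ell\varepsilon)$, and there are $T/\ell$ blocks.\qed

\end{document}
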